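# A second fixed point of the Local Rademacher Complexity: sharp risk estimates for trained models, with and without unlabeled samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rademacher bounds control all hypotheses at once. We ask how accurately one can estimate the risk of the single hypothesis returned by an arbitrary algorithm, when no label is withheld from training. Labels are binary, the estimator may inspect the models trained at earlier sample sizes, and errors are averaged over the sample sizes $n,\dots,2n-1$. For bounded losses, $n$ unlabeled samples give an error $O(1/(r\sqrt n))$. Here $r$ is the largest radius, at most one, with $r\hat R(r)\le n^{-1/2}$, and $\hat R$ is the Local Rademacher Complexity of a convex hull. For classifiers on $d\le n$ points, this replaces the uniform rate $\sqrt{d/n}$ by $d^{1/4}/\sqrt n$, which is optimal. For ellipsoids with spectrum $(\lambda_j)$ and known marginal, the optimal worst-case error is of order $(\sum_{j\le n}\lambda_j^2)^{1/4}/\sqrt n$. For linear predictors with square loss and well-conditioned Gaussian inputs, unlabeled samples give $d^{1/4}/\sqrt n$, whereas $\sqrt{d/n}$ is unavoidable without them.

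*Keywords:* Statistical learning theory; Performance estimation; Local Rademacher Complexity; Unlabeled samples

## 1. Introduction

Complexity measures allow us to assess a model on the data that trained it. The Rademacher Complexity does so by controlling every hypothesis simultaneously (Bartlett & Mendelson, 2002). Its local version gives faster rates for hypotheses with small risk or excess risk (Bartlett, Bousquet, & Mendelson, 2005; Koltchinskii, 2006). Unlabeled samples have been used to sharpen both (Anguita, Ghio, Oneto, & Ridella, 2011; Oneto, Ghio, Ridella, & Anguita, 2015). They also yield disagreement bounds (Kääriäinen, 2005) and error certificates (Dughmi & Pour, 2026), and knowledge of $L_2$ distances allows Gaussian complexities to replace Rademacher ones (Bartl & Mendelson, 2025).

The quantity of practical interest is the risk of one hypothesis, the one that was trained. Gastpar, Nachum, Shafer, and Weinberger (2024a, 2024b) showed that it can be impossible to estimate at a prescribed sample size, even when the algorithm is known. Related problems are studied by Luo and Barber (2024), Feldman, Kale, Raman, Talwar, and Tewari (2026), and Talwar (2026). Progressive validation estimates the average risk of past models (Blum, Kalai, & Langford, 1999), and online estimators can track the current risk of a stable algorithm (Pardeshi, Wilder, & Singh, 2025).

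This leaves a basic question. If we know only the class in which the algorithm takes its values, must we pay the Rademacher Complexity of that class? We show that, with unlabeled samples and on average over the sample size, we can pay much less. Up to constants, the errors are as follows.

| Problem | Rademacher bound | Trained model |
|---|---|---|
| Any class, bounded loss | $\hat R(1)$ | $1/(\hat r\sqrt n)$, where $\hat r\hat R(\hat r)\le n^{-1/2}$ |
| All classifiers on $d\le n$ points | $\sqrt{d/n}$ | $d^{1/4}/\sqrt n$ |
| Ellipsoid, known marginal | $(\sum_j\lambda_j)^{1/2}/\sqrt n$ | $(\sum_{j\le n}\lambda_j^2)^{1/4}/\sqrt n$ |

The last two rows have matching lower bounds, the third for every spectrum, with a suitable marginal and eigenfunctions. For linear prediction with square loss, we also prove that the gain disappears without unlabeled samples. To our knowledge, the fixed point and these class-dependent rates are new. The same powers of $d$ and $\lambda_j$ occur in signal detection (Ingster & Suslina, 2003).

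Our estimators use online gradient descent (Zinkevich, 2003), with a potential argument familiar from regularity lemmas and multicalibration (Trevisan, Tulsiani, & Vadhan, 2009; Hébert-Johnson, Kim, Reingold, & Rothblum, 2018). One step of the lower bounds adapts the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

## 2. The learning framework

Let $Z_i=(X_i,Y_i)$ be independent samples from $\mu$ over $\mathcal X\times\{\pm1\}$. Let $X_1^u,\dots,X^u_{n_u}$ be the inputs of further independent samples, whose labels $Y_i^u$ are hidden. The risk of $h\in\mathcal H$ is $L(h)=\mathbb E_\mu\ell(h(X),Y)$. Since labels are binary, we can write

$$\ell(h(x),y)=a_h(x)+y f_h(x),\qquad \mathcal F=\{f_h:h\in\mathcal H\}.$$

For the hard loss and the logistic loss, $f_h=-h/2$. For the square loss, $f_h=-2h$.

A learning algorithm returns $h_t\in\mathcal H$ as a function of $Z_1,\dots,Z_t$ and an independent random seed. It does not see the unlabeled samples, and is otherwise arbitrary. We abbreviate $a_t=a_{h_t}$ and $f_t=f_{h_t}$, and assume measurability throughout.

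### 2.1. Definitions

**Definition 2.1.** An *in-sample estimator* computes $\tilde L_t$ from $Z_1,\dots,Z_t$, the unlabeled samples, and the models $h_n,\dots,h_t$. Its mean square error is

$$\mathcal E=\frac1n\sum_{t=n}^{2n-1}\mathbb E\big[\tilde L_t-L(h_t)\big]^2 .$$

Every label available to $\tilde L_t$ was also available to train $h_t$.

The average over $t$ cannot be dropped in general, as parities show (Gastpar et al., 2024a, 2024b). Let $X$ be uniform on $\mathbb F_2^{t+1}$, labeled by a uniformly random parity. With probability greater than $1/2$, exactly two parities fit $t$ samples. Whichever is returned has risk $0$ or $1/2$, with equal conditional probability.

For the next definition, let $n_u=n$. Regard functions as vectors on the $2n$ inputs $X_1,\dots,X_n,X_1^u,\dots,X_n^u$. Let $\langle f,g\rangle$ be the average of $fg$ over these inputs, with norm $\|\cdot\|$. Let $\mathcal G$ be the closed convex hull of $\mathcal F\cup(-\mathcal F)$.

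**Definition 2.2.** With $\sigma$ uniform on $\{\pm1\}^{2n}$, put

$$\hat R(r)=\mathbb E_\sigma\sup_{f\in\mathcal G,\ \|f\|\le r}\langle\sigma,f\rangle,\qquad 
\hat r=\max\{r\in(0,1]:\ r\hat R(r)\le n^{-1/2}\}.$$

Neither quantity involves labels. The function $\hat R$ is concave and non-decreasing, and $\hat R(r)\le r$. Hence $\hat r$ exists and $\hat r\ge n^{-1/4}$. The classical fixed point balances $\hat R(r)$ against $r^2$, whereas this one balances it against $1/(r\sqrt n)$.

## 3. Risk estimates for the trained model

The argument has two steps. Lemma 3.1 splits the error of the empirical risk into a part that is small on the whole class and a part with small Euclidean norm. Theorem 3.2 then corrects the second part online: each inaccurate estimate reduces its norm, so few estimates can be inaccurate. Theorem 3.4 adapts the correction to the axes of an ellipsoid.

### 3.1. Arbitrary classes

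Let $\ell$ take values in $[0,1]$, so that $|f_h|\le1/2$, and let $n_u=n$. Define $e\in\mathbb R^{2n}$ to be $-2Y_i$ at $X_i$ and $2Y_i^u$ at $X_i^u$. Then

$$\langle f,e\rangle=\frac1n\sum_{i=1}^n\big[Y_i^uf(X_i^u)-Y_if(X_i)\big].\tag{1}$$

**Lemma 3.1.** *Let $D=\sup\{\langle f,e\rangle:f\in\mathcal G,\ \|f\|\le\hat r\}$. Then $\mathbb E[\hat r^2D^2]\le32/n$. Moreover, $e=e'+e''$ with*

$$\sup_{f\in\mathcal G}|\langle f,e'\rangle|\le D,\qquad \|e''\|\le D/\hat r .$$

**Proof.** Exchanging $Z_i$ with $(X_i^u,Y_i^u)$ preserves the joint law, the radius $\hat r$, and the set of functions in the supremum. We may therefore insert independent signs in (1). Call the resulting supremum $D_\sigma$.

Split the sum into its labeled and unlabeled parts, and absorb the labels into the signs. By Jensen's inequality, each part has expected supremum at most $2\hat R(\hat r)$. Thus $\mathbb E_\sigma D_\sigma\le4\hat R(\hat r)$. Every seminorm of a Rademacher sum has second moment at most twice its squared mean (Latała & Oleszkiewicz, 1994). Hence

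$$\hat r^2\,\mathbb E_\sigma D_\sigma^2\le32\,\hat r^2\hat R(\hat r)^2\le32/n .$$

Finally, the support function of the intersection of $\mathcal G$ with a ball is the infimal convolution of their support functions:

$$D=\min_{e=e'+e''}\Big\{\sup_{f\in\mathcal G}\langle f,e'\rangle+\hat r\|e''\|\Big\}.$$

A minimizer gives the decomposition. ∎

Set $\gamma=1/(n\hat r^2)\le1$. For $t\ge n$, define recursively

$$\tilde L_t=\frac1n\sum_{i=1}^n\big[a_t(X_i^u)+Y_if_t(X_i)\big]+\gamma\sum_{s=n}^{t-1}\xi_s\langle f_s,f_t\rangle,\tag{2}$$

where $\xi_s=\ell(h_s(X_{s+1}),Y_{s+1})-\tilde L_s$. The first term is an empirical risk. The second adds the earlier prediction errors, weighted by the correlations between the earlier models and the current one.

**Theorem 3.2.** *For every class, every loss with values in $[0,1]$, every algorithm and every $\mu$, the estimator (2) satisfies*

$$\frac1n\sum_{t=n}^{2n-1}\mathbb E\Big[\hat r^2\big(\tilde L_t-L(h_t)\big)^2\Big]\le\frac{130}{n}.$$

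*In particular, let $t$ be uniform on $\{n,\dots,2n-1\}$ and independent of the data. With probability at least $1-\delta$,*

$$\big|L(h_t)-\tilde L_t\big|\le\frac1{\hat r}\sqrt{\frac{130}{\delta n}} .\tag{3}$$

**Proof.** Put $g_t=\gamma\sum_{s=n}^{t-1}\xi_sf_s$, $\Delta_t=L(h_t)-\tilde L_t$, and

$$\zeta_t=L(h_t)-\frac1n\sum_{i=1}^n\ell(h_t(X_i^u),Y_i^u).$$

The model $h_t$ is independent of the unlabeled samples and their labels, so $\mathbb E\zeta_t^2\le1/(4n)$. By (1) and (2),

$$\Delta_t=w_t+\langle f_t,e''-g_t\rangle,\qquad w_t=\zeta_t+\langle f_t,e'\rangle,$$

and $w_t^2\le2\zeta_t^2+2D^2$.

Let $\mathbb E_t$ denote expectation given $Z_1,\dots,Z_t$, the seed, and the unlabeled samples with their hidden labels. Then $\mathbb E_t\xi_t=\Delta_t$ and $\mathbb E_t\xi_t^2\le\Delta_t^2+1/4$. Put $\Phi_t=\|e''-g_t\|^2$. Using $\|f_t\|^2\le1/4$ and $\gamma\le1$,

$$\begin{aligned}\mathbb E_t\Phi_{t+1}&\le\Phi_t-2\gamma\Delta_t(\Delta_t-w_t)+\frac{\gamma^2}4\Big(\Delta_t^2+\frac14\Big)\\&\le\Phi_t-\frac{3\gamma}4\Delta_t^2+\gamma w_t^2+\frac{\gamma^2}{16}.\end{aligned}$$

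Sum over $t$ and divide by $\gamma n$. Since $\Phi_n/(\gamma n)=\hat r^2\|e''\|^2\le D^2$,

$$\frac3{4n}\sum_t\mathbb E_n\Delta_t^2\le3D^2+\frac2n\sum_t\mathbb E_n\zeta_t^2+\frac1{16n\hat r^2}.$$

Multiply by $\hat r^2\le1$ and take expectations. By Lemma 3.1, the right-hand side becomes at most $(96+1/2+1/16)/n$. This proves the first claim, and Markov's inequality gives (3). ∎

The proof also works with any radius in $[n^{-1/4},\hat r]$ that is a symmetric function of the inputs. An upper bound on $\hat R$ is therefore enough to run the estimator.

**Corollary 3.3.** *In the setting of Theorem 3.2,*

$$\frac1{\hat r\sqrt n}\le\min\Big\{\max\{\hat R(1),n^{-1/2}\},\ n^{-1/4}\Big\}.$$

*If $\mathcal F$ lies in a space of dimension $d\ge1$, then $\hat r\ge d^{-1/4}$ and $\mathcal E\le130\sqrt d/n$.*

**Proof.** If $\hat r<1$, continuity gives $1/(\hat r\sqrt n)=\hat R(\hat r)\le\hat R(1)$. We have already seen that $\hat r\ge n^{-1/4}$. In dimension $d$, projecting $\sigma$ on the span of $\mathcal F$ gives $\hat R(r)\le r\sqrt{d/(2n)}$. ∎

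Since $\hat R(1)$ is the Global Rademacher Complexity of $\mathcal F\cup(-\mathcal F)$, the new bound is never of larger order than the classical one at a fixed confidence level.

### 3.2. Ellipsoids

Now let the loss be possibly unbounded. Consider finitely or countably many known features $\phi_j$ such that

$$\mathbb E\Big[\sum_jc_j\phi_j(X)\Big]^2\le\sum_jc_j^2\quad\text{for all }c.\tag{4}$$

For known $\lambda_1\ge\lambda_2\ge\dots>0$, assume that

$$\mathcal F\subseteq\Big\{\sum_jc_j\phi_j:\ \sum_jc_j^2/\lambda_j\le1\Big\},\qquad\text{and put}\quad S=\Big(\sum_{j\le n}\lambda_j^2\Big)^{1/2}.\tag{5}$$

This covers a ball of a kernel space with square or logistic loss, when the marginal is known and the $\phi_j$ are the eigenfunctions of the kernel.

**Theorem 3.4.** *Assume (4), (5), and $\operatorname{Var}a_h(X)\le v$ for all $h$. There is an in-sample estimator such that, for every algorithm,*

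$$\mathcal E\le\frac{3S}{n}+\frac v{n_u}.$$

*If the marginal is known, the last term can be omitted.*

**Proof.** Write $V_i=(Y_i\phi_j(X_i))_j$ and $\theta=\mathbb EV_i$, and let $|\cdot|$ be the $\ell_2$ norm. By (4), $|\theta|\le1$ and $\mathbb E(c\cdot V_i)^2\le|c|^2$. Let $c_t$ be a coefficient vector of $f_t$ as in (5). Then $L(h_t)=\mathbb E_Xa_t(X)+c_t\cdot\theta$.

Put $m_j=\lambda_j$ for $j\le n$ and $m_j=\lambda_n$ for $j>n$, and let $M=\operatorname{diag}(m_j)$. Let $\Pi$ be the projection on the unit ball of $\ell_2$ with respect to the norm $|M\cdot|$.

Estimate the first $n$ coordinates of $\theta$ by their averages over $Z_1,\dots,Z_n$, and the others by zero. Apply $\Pi$ and call the result $\hat\theta_n$. Then

$$\mathbb E|M(\theta-\hat\theta_n)|^2\le S^2/n+m_n^2\le2S^2/n,$$

where the term $m_n^2$ is absent if there are at most $n$ features.

For $t\ge n$, set $\gamma=S/n$ and

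$$(A_t)_{ij}=\frac{2c_{t,i}c_{t,j}}{m_i^2+m_j^2},\qquad\hat\theta_{t+1}=\Pi\big(\hat\theta_t+\gamma A_t(V_{t+1}-\hat\theta_t)\big).$$

The matrix $A_t$ solves $M^2A_t+A_tM^2=2c_tc_t^\top$. Symmetrizing in $i$ and $j$, its Hilbert–Schmidt norm satisfies

$$\|MA_t\|_{HS}^2=\sum_{i,j}\frac{2c_{t,i}^2c_{t,j}^2}{m_i^2+m_j^2}\le\Big(\sum_i\frac{c_{t,i}^2}{m_i}\Big)^2\le1 .$$

Thus $A_tV_{t+1}$ is well defined in mean square. Given the past, the second moment of $MA_t(V_{t+1}-\hat\theta_t)$ is at most $4$. As $\Pi$ does not increase the distance to $\theta$,

$$\mathbb E_t|M(\theta-\hat\theta_{t+1})|^2\le|M(\theta-\hat\theta_t)|^2-2\gamma\big[c_t\cdot(\theta-\hat\theta_t)\big]^2+4\gamma^2 .$$

Summation gives

$$\frac1n\sum_t\mathbb E\big[c_t\cdot(\theta-\hat\theta_t)\big]^2\le\frac{S^2}{\gamma n^2}+2\gamma=\frac{3S}n .$$

Take $\tilde L_t=n_u^{-1}\sum_ia_t(X_i^u)+c_t\cdot\hat\theta_t$. Given the labeled data and the seed, the first term is unbiased and has variance at most $v/n_u$. ∎

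For Sobolev-type spectra $\lambda_j\asymp j^{-2s/p}$, the trace in the Rademacher bound is finite only for $s>p/2$. Theorem 3.4 gives the parametric rate as soon as $s>p/4$, provided that $v$ is finite and $n_u\ge n$.

## 4. How tight are the estimates?

**Definition 4.1.** An error $\varepsilon$ is *unavoidable* for a family of distributions if there is a deterministic algorithm with values in $\mathcal H$ with the following property. For every in-sample estimator, even one that knows the algorithm, some $\mu$ in the family satisfies

$$\frac1n\sum_{t=n}^{2n-1}\mathbb P\big\{|\tilde L_t-L(h_t)|\ge\varepsilon\big\}\ge c_* ,$$

where $c_*>0$ is a universal constant. In particular, $\mathcal E\ge c_*\varepsilon^2$.

Below, $c$, $C$ and $d_0$ are positive universal constants.

**Theorem 4.2.** *Let $d_0\le d\le n$. Consider all classifiers on $d$ points, the hard loss, and a known uniform marginal. An error $c\,d^{1/4}/\sqrt n$ is unavoidable.*

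This matches Corollary 3.3. As $d$ varies, it also shows that the dependence on $\hat r$ in Theorem 3.2 is optimal throughout its range, up to constants.

**Theorem 4.3.** *Let $n\ge2$ and $\lambda_1\ge\dots\ge\lambda_n>0$. There are a marginal and an orthonormal system $\phi_1,\dots,\phi_n$ such that, when $\mathcal F$ is the ellipsoid in (5), an error $c\sqrt{S/n}$ is unavoidable. This holds even if the marginal is known.*

**Theorem 4.4.** *Let $d_0\le d\le n$. Consider the predictors $x\mapsto w\cdot x$ with $|w|\le1$, the square loss, and the distributions with $X\sim N(0,\Sigma)$ for an unknown $I\preceq\Sigma\preceq2I$.*

1. *With $n_u$ unlabeled samples, one estimator has $\mathcal E\le24\sqrt d/n+8/n_u$ for every algorithm.*
2. *With no unlabeled samples, an error $c\sqrt{d/n}$ is unavoidable.*

The proofs hide many independent secrets in the distribution. Each secret is an index in a long list of candidates. We arrange that, with constant probability, the data make one candidate plausible but not certain. The algorithm returns the model associated with that candidate.

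### 4.1. Undecided candidates

Fix $\tau=1/320$ and the integer $\Lambda=80/\tau^2$. Let $K\ge1$ and $b\ge\Lambda K$ be integers, and put $N=(\Lambda+1)K\le2b$.

Draw independent secrets $s_1,\dots,s_N$ uniformly from $\{1,\dots,2^b\}$. Independently, draw i.i.d. *codewords* $c_{j,k}$, for $j\le N$ and $k\le2^b$, in a vector space. Suppose that the law of the data depends on the secrets and codewords only through $\sum_jc_{j,s_j}$.

**Lemma 4.5.** *Suppose that changing one secret changes the law of the data by at most $b/\Lambda$ in Kullback–Leibler divergence. Let $G$ be an event, determined by the secrets and codewords, with probability at least $1-e^{-2b}$.*

*There is side information $\omega$, consisting of the codewords and of hints generated from the secrets by a rule depending only on $K$ and $b$, with the following property. With probability at least $K/(12b)$, there is a pair $(j,k)$ such that both $G\cap\{s_j=k\}$ and $G\cap\{s_j\ne k\}$ have probability at least $\tau/2$, given $\omega$ and the data.*

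The proof is in Appendix A.

Call a quantity *$\varepsilon$-undecided* if, for every real number, it differs from that number by at least $\varepsilon$ with posterior probability at least $\tau/2$. When the prior can leave the family of distributions, this event is also required to include membership in the family.

Suppose that, for every $t\in[n,2n)$, some risk $L(h)$ is $\varepsilon$-undecided with probability at least $p$. Fix a value of $\omega$ for which the average of these probabilities over $t$ is still at least $p$. Let the algorithm return such an $h$ whenever one exists. It is then a deterministic function of the sample.

Under the prior conditioned on $\omega$, every estimator errs by $\varepsilon$, on a distribution of the family, with average probability at least $p\tau/2$. The same therefore holds for some fixed distribution of the family. So it suffices to exhibit undecided risks with constant probability.

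**Lemma 4.6.** *Let $d,b,T$ be integers with $\sqrt d\le b\le d/C$ and $T\ge d$. There are a random function $\eta:\{1,\dots,d\}\to[-1/2,1/2]$ and side information with the following property.*

*Observe any number $t\le T$ of samples with uniform inputs and $\mathbb E[Y\mid X]=\eta(X)$. With probability at least $cd/b^2$, the correlation $d^{-1}\sum_xh(x)\eta(x)$ is $c\sqrt{b/T}$-undecided for some $h\in\{\pm1\}^d$.*

**Proof.** Take $C=400\Lambda$, $K=\lfloor d/(400\Lambda b)\rfloor$ and $\beta^2=b/(2\Lambda T)$. Then $1\le K\le b/\Lambda$, $N\le d/(200b)$ and $N\beta^2\le1/400$. Draw the codewords uniformly from $\{\pm1\}^d$, and put

$$\eta(x)=\tfrac12\sin\Big(\beta\sum_jc_{j,s_j}(x)\Big).$$

Changing one secret changes $\eta$ by at most $\beta$. Bounding the divergence by $\chi^2$ gives at most $4\beta^2/3$ per sample, and hence at most $b/\Lambda$ in total.

Let $\rho_{j,k}$ be the correlation of $c_{j,k}$ with $\eta$, and condition on the secrets.

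If $k\ne s_j$, the terms $c_{j,k}(x)\eta(x)$ are independent over $x$ and symmetric. Since $|\sin u|\le|u|$, their moment generating function at $z$ is at most $\exp(z^2N\beta^2/8)$. Therefore

$$\mathbb P\{|\rho_{j,k}|>\beta/10\}\le2e^{-d/(50N)}\le2e^{-4b}.$$

If $k=s_j$, put $U=\beta\sum_{i\ne j}c_{i,s_i}$. Then

$$c_{j,k}\,\eta=\tfrac12\sin\beta\cos U+\tfrac12\cos\beta\;c_{j,k}\sin U .$$

The average of the second term obeys the same tail bound. Also $\mathbb E\cos U(x)\ge0.99$. By Hoeffding's inequality, the average of $\cos U$ is at least $0.9$, except with probability $e^{-4b}$. Hence $\rho_{j,k}\ge\beta/3$, except with probability $3e^{-4b}$.

Let $G$ be the event that these estimates hold for all $(j,k)$. Its complement has probability at most $6b\,2^be^{-4b}\le e^{-2b}$. By Lemma 4.5, some $\rho_{j,k}$ is $\beta/9$-undecided with probability at least $K/(12b)\ge cd/b^2$. ∎

### 4.2. Proofs of the theorems

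**Proof of Theorem 4.2.** The risk of $h$ is one half of one minus its correlation with $\eta$. Apply Lemma 4.6 with $b=\lceil\sqrt d\rceil$ and $T=2n$. Unlabeled samples carry no information, since the marginal is known. ∎

**Proof of Theorem 4.3.** Let $X$ be uniform on $\{1,\dots,n\}$ and $\phi_j=\sqrt n\,\mathbf 1_{\{j\}}$. The term $\mathbb Ea_h(X)$ is known, so we consider $\mathbb E[Yf(X)]$. Let $C$ be the constant of Lemma 4.6.

First suppose that $S^2\le4096C^2\lambda_1^2$. Take $f=\sqrt{\lambda_1}\phi_1$, and let $\mathbb E[Y\mid X=1]=\pm1/2$ with a random sign. With probability at least $1/16$, no labeled input equals $1$. The risk is then $\frac12\sqrt{\lambda_1/n}$-undecided, which suffices.

Otherwise, for $k\ge1$ with $2^k\le n$, define

$$B_k=\{2^{k-1}+1,\dots,2^k\},\quad d_k=2^{k-1},\quad\nu_k=\lambda_{2^k},\quad b_k=\lceil S/\nu_k\rceil .$$

Monotonicity of the spectrum gives $S^2/4\le\sum_kd_k\nu_k^2\le S^2$. In particular, $\sqrt{d_k}\le b_k\le2S/\nu_k$.

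Discard the blocks with $b_k>d_k/C$. Each of them has $d_k\nu_k^2\le4C^2S^2/d_k$, so those with $d_k\ge128C^2$ contribute at most $S^2/16$ to the sum. Those with $d_k<128C^2$ contribute at most $256C^2\lambda_1^2\le S^2/16$. The retained blocks therefore satisfy

$$\frac1{32}\le\sum_k\frac{d_k}{b_k^2}\le1.\tag{6}$$

On each retained block, independently, draw $\eta$ from Lemma 4.6 with $T=4d_k$. Put $\eta=0$ elsewhere. For $t<2n$, block $B_k$ receives at most $4d_k$ samples with probability at least $1/2$.

Given the counts, the blocks are independent. The probability that at least one of several independent events occurs is at least half the sum of their probabilities, when that sum is at most one. By (6), with constant probability some block therefore has a sign vector $h$ whose correlation is $c\sqrt{b_k/d_k}$-undecided.

The function $f=\sqrt{n\nu_k/d_k}\;h\,\mathbf 1_{B_k}$ lies in the ellipsoid, and $\mathbb E[Yf(X)]$ is $\sqrt{\nu_kd_k/n}$ times that correlation. It is thus undecided at the level $c\sqrt{\nu_kb_k/n}\ge c\sqrt{S/n}$. ∎

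**Proof of Theorem 4.4.** For the first claim, apply Theorem 3.4 with $\phi_j=x_j/\sqrt2$, $\lambda_j=8$ and $v=8$.

For the second, put $b=\lfloor d/64\rfloor$, $K=\lfloor b/\Lambda\rfloor$ and $\beta^2=b/(2\Lambda n)$, so that $\beta\le1/24$. Draw $v_{j,k}$ uniformly from $\{\pm d^{-1/2}\}^d$, and use the codewords $v_{j,k}v_{j,k}^\top$. Let $Y$ be an independent random sign, and put

$$\Sigma=I+\beta\sum_jv_{j,s_j}v_{j,s_j}^\top .$$

The risk of $w$ is $1+w^\top\Sigma w$.

Changing one secret changes $\Sigma\succeq I$ by at most $\beta$ in operator norm and $\sqrt2\beta$ in Hilbert–Schmidt norm. Since $x-\ln(1+x)\le x^2$ for $x\ge-1/2$, the divergence is at most $\beta^2$ per sample. The total is at most $b/\Lambda$.

For a fixed unit vector $w$, we have $\mathbb E\exp(d(w\cdot v_{j,k})^2/4)\le\sqrt2$. Hence a sum of at most $N\le2b$ independent terms $(w\cdot v_{j,s_j})^2$ exceeds $u$ with probability at most $2^be^{-du/4}$. We use this twice.

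- Take $u=12$ and a $1/4$-net of the sphere with at most $9^d$ points. Then $\Sigma\preceq(1+24\beta)I\preceq2I$, except with probability $e^{-0.7d}$.
- Take $u=1/4$ and $w=v_{j,k}$. Then $w^\top\Sigma w\le1+\beta/4$ for all pairs with $k\ne s_j$, except with probability $2b\,4^be^{-4b}$.

Let $G$ be the intersection of these two events. It has probability at least $1-e^{-2b}$. If $k=s_j$, then $w=v_{j,k}$ always satisfies $w^\top\Sigma w\ge1+\beta$. By Lemma 4.5, some risk is $3\beta/8$-undecided with probability at least $1/(24\Lambda)$. ∎

## 5. Conclusions

On average over the sample size, the risk of a trained model can be estimated much more accurately than uniform convergence suggests, with no stability assumption. The Local Rademacher Complexity still controls the error, through the equation $r\hat R(r)=n^{-1/2}$. For ellipsoids, the $\ell_2$ norm of the first $n$ eigenvalues replaces the trace. For linear prediction with square loss, unlabeled samples are both sufficient and necessary for the gain.

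The results have three limits. They do not cover a prescribed sample size, and (3) depends polynomially on $1/\delta$. They are worst-case over algorithms, so particular algorithms may admit better estimates. Finally, Theorem 3.2 is optimal as a function of $\hat r$, but we do not claim that it is optimal for each individual class. A formula that is sharp for every class and marginal remains open.

## Appendix A. Proof of Lemma 4.5

A *hint* about a secret $s$ is a pair $(\chi,\chi(s))$, where $\chi$ is a fresh, uniformly random function from the candidates to $\{\pm1\}$. Call a probability vector *tied* if it has an entry in $[\tau,1-\tau]$. Call it *nearly tied* if it has an entry in $[\tau/2,1-\tau/2]$.

**Lemma A.1.** *Let $\pi_u$ be the law of a secret given a fixed observation and $u$ hints. Then:*

1. *$\sum_{u\ge0}\mathbb P\{\pi_u\text{ is nearly tied}\}\le16/\tau^2$.*
2. *With probability at least $1-32\tau$, there is no $u$ with $\max\pi_u<\tau$ and $\max\pi_{u+1}>1-\tau$.*

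**Proof.** The sequence $\pi_u$ is a martingale in the Euclidean unit ball. The next hint eliminates candidate $k$ with conditional probability $(1-\pi_u(k))/2$. By orthogonality of martingale increments,

$$\sum_u\mathbb E\sum_k\pi_u(k)^2(1-\pi_u(k))\le2\sum_u\mathbb E|\pi_{u+1}-\pi_u|^2\le2.\tag{A.1}$$

A nearly tied vector contributes at least $\tau^2/8$ to the inner sum. This proves the first claim.

Suppose that $\max\pi_u<\tau$. The next function $\chi$ splits the candidates into two parts. For $\max\pi_{u+1}>1-\tau$, the secret must lie in a part of mass less than $2\tau$.

The mass of a given part has mean $1/2$ and variance $|\pi_u|^2/4$. By Chebyshev's inequality, such a light part exists with probability at most $4|\pi_u|^2$. The secret then lies in it with probability at most $2\tau$. So the jump has conditional probability at most

$$8\tau|\pi_u|^2\le16\tau\sum_k\pi_u(k)^2(1-\pi_u(k)).$$

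Summing and using (A.1) proves the second claim. ∎

**Proof of Lemma 4.5.** Call the first $K$ secrets *active*. Give active secret $j$ a number $u_j$ of hints, where the $u_j$ are independent and uniform on $\{0,\dots,2b\}$. Draw $Q$ uniformly from $\{0,\dots,\Lambda K\}$, and reveal the first $Q$ of the $\Lambda K$ other secrets. All this, together with the codewords, is $\omega$.

We show that secret $1$ is the only tied active secret with probability at least $1/(6b)$. Keep the data and all other side information, and supply the hints about $s_1$ one at a time. Let $\pi_{j,u}$ be the posterior of $s_j$ after $u$ of them, and let $\pi_{j,\infty}$ be its posterior once $s_1$ is revealed. Each of the following five events has probability at most $1/10$.

**(a)** *$\max\pi_{1,0}\ge\tau$.* Even given all other secrets, the data carry at most $b/\Lambda$ nats about $s_1$. Fano's inequality gives

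$$\mathbb E\max\pi_{1,0}\le\frac{b/\Lambda+\ln2}{b\ln2}\le\frac3\Lambda ,$$

and Markov's inequality applies.

**(b)** *The maximum of $\pi_{1,u}$ jumps from below $\tau$ to above $1-\tau$.* This is the second part of Lemma A.1.

**(c)** *$\max\pi_{1,2b}<1$.* Some false candidate survives $2b$ hints with probability at most $2^{-b}$.

**(d)** *Some $\pi_{j,0}$ with $2\le j\le K$ is nearly tied.* Each $u_j$ is uniform and independent of the rest. By the first part of Lemma A.1, the probability is at most $16K/(\tau^2(2b+1))\le1/10$.

**(e)** *For some $u$, $\sum_{j=2}^K|\pi_{j,u}-\pi_{j,0}|^2\ge\tau^2/4$.* Consider the $\Lambda K+1$ secrets consisting of $s_1$ and the inactive ones. Let $F(q)\in[0,K]$ be the expected sum of the squared norms of the posteriors of $s_2,\dots,s_K$, when $q$ of these secrets are revealed and the others have no hints. By symmetry, it does not matter which $q$ are revealed. Hence

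$$\mathbb E\sum_{j=2}^K|\pi_{j,\infty}-\pi_{j,0}|^2=\mathbb E\big[F(Q+1)-F(Q)\big]\le\frac K{\Lambda K+1}.$$

Doob's maximal inequality bounds the probability of (e) by $4/(\tau^2\Lambda)\le1/10$.

With probability at least $1/2$, none of these events occurs. Excluding (a)–(c), $\pi_{1,u}$ is tied for some $u\le2b$. Excluding (d) and (e), no other active secret is tied at that $u$. Since $u_1$ is independent of this whole process, it takes such a value with probability at least $1/(2b+1)\ge1/(3b)$. This proves the bound $1/(6b)$.

The same holds for each active secret, and the $K$ events are disjoint. Some posterior is therefore tied with probability at least $K/(6b)$.

Finally, by Markov's inequality, the posterior probability of the complement of $G$ exceeds $\tau/2$ with probability at most $2e^{-2b}/\tau\le K/(12b)$. Outside this event, a tie gives the required pair $(j,k)$. ∎

## References

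Anguita, D., Ghio, A., Oneto, L., & Ridella, S. (2011). The impact of unlabeled patterns in Rademacher complexity theory for kernel classifiers. *NIPS*.

Bartl, D., & Mendelson, S. (2025). Do we really need the Rademacher complexities? arXiv:2502.15118.

Bartlett, P. L., Bousquet, O., & Mendelson, S. (2005). Local Rademacher complexities. *Annals of Statistics*, 33, 1497–1537.

Bartlett, P. L., & Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3, 463–482.

Blum, A., Kalai, A., & Langford, J. (1999). Beating the hold-out: Bounds for K-fold and progressive cross-validation. *COLT*.

Dughmi, S., & Pour, A. F. (2026). Relatively smart: A new approach for instance-optimal learning. arXiv:2603.01346.

Feldman, V., Kale, S., Raman, V., Talwar, K., & Tewari, A. (2026). A unified framework for probability estimation of data-dependent events. arXiv:2610.41244.

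Gastpar, M., Nachum, I., Shafer, J., & Weinberger, T. (2024a). Fantastic generalization measures are nowhere to be found. *ICLR*.

Gastpar, M., Nachum, I., Shafer, J., & Weinberger, T. (2024b). Which algorithms have tight generalization bounds? arXiv:2410.01969.

Hébert-Johnson, U., Kim, M. P., Reingold, O., & Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

Ingster, Y. I., & Suslina, I. A. (2003). *Nonparametric goodness-of-fit testing under Gaussian models*. Springer.

Kääriäinen, M. (2005). Generalization error bounds using unlabeled data. *COLT*.

Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics*, 34, 2593–2656.

Latała, R., & Oleszkiewicz, K. (1994). On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica*, 109, 101–104.

Luo, Y., & Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

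Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 385–403.

Oneto, L., Ghio, A., Ridella, S., & Anguita, D. (2015). Local Rademacher Complexity: Sharper risk bounds with and without unlabeled samples. *Neural Networks*, 65, 115–125.

Pardeshi, K., Wilder, B., & Singh, A. (2025). OEUVRE: Online unbiased variance-reduced loss estimation. arXiv:2510.22744.

Raghavendra, P., & Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Talwar, K. (2026). Toward a theory of evaluability. arXiv:2611.10996.

Trevisan, L., Tulsiani, M., & Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
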